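# A fourth-order criterion for isolated calmness, and branching of degenerate active indices, in parametric Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a local minimizer of a Semi-infinite Programming (SIP) problem that has a Lagrange multiplier. The objective is $C^2$, the constraint function is $C^4$, and the compact index set is locally diffeomorphic to a polyhedral cone. The active set may be infinite, and no growth condition is imposed on the lower level problem. We characterize isolated calmness of the primal-dual pair under tilts of the objective and $C^2$ perturbations of the constraint, with multipliers measured in the dual norm of $C^2$. The criterion consists of a constraint qualification and a second-order condition, both built from a quartic Taylor polynomial at the support of the multiplier. Under this criterion an explicit auxiliary problem gives the second-order expansion of the optimal value and, if its solution is unique, the one-sided derivative of the minimizer. The atoms of the multiplier split with two speeds, $\sqrt\varepsilon$ and $\varepsilon$. Under additional strictness and nondegeneracy conditions we find the exact number of branches. Examples show that the order four cannot be lowered and that the constraint qualification cannot be omitted.

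**Keywords:** Semi-infinite Programming (SIP); parametric problems; isolated calmness; directional derivatives; degenerate active indices

**AMS Subject Classification:** 90C34, 90C31, 49J53

## 1. Introduction

A problem of Semi-infinite Programming (SIP) has finitely many variables and one constraint for each point of an infinite index set. Such problems appear in uniform approximation, engineering design and control (see [8]). Their data often depend on a parameter, which leads to the family

$$(SIP(\varepsilon)):\qquad \min_{x\in\mathbb R^n} c(x,\varepsilon)\quad\text{s.t.}\quad f(x,t,\varepsilon)\le 0\ \ \forall t\in T .$$

Suppose that a solution $x^0$ of $SIP(0)$ is known. The classical way to predict the solution for small $\varepsilon>0$ is to assume that every active index is a nondegenerate maximizer of $f(x^0,\cdot,0)$. Each active index then moves along one curve, and the problem is locally a finite Nonlinear Programming (NLP) problem [8, 10].

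Kostyukova, Tchemisova and Kurdina [12] consider the situation in which an active index $\tau_j$ splits into $p_j$ active indices. Their goal is to recover from the derivatives of the data at the unperturbed solution

a) the numbers $p_j$;

b) the limits of the multipliers carried by the branches;

c) the rates of change of the solution, the branches and the multipliers.

For this purpose they introduce a weighted quadratic problem formed from second derivatives. They prove its solvability under a definiteness assumption, which amounts to quadratic growth of $-f(x^0,\cdot,0)$ at the indices $\tau_j$.

Quadratic growth in the lower level problem is the usual boundary of explicit sensitivity results. The formulas in [2] and [3, Section 5.4], and the related results in [18], assume it, together with an active set that is finite or a smooth manifold. Without it, the following are available:

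- sufficient conditions for Lipschitz stability of minimizers [17];
- second-order necessary conditions whose curvature term is an upper limit over neighbouring indices [5, 11];
- abstract theories that postulate second-order or parabolic regularity of the constraint [2, 14].

Exact criteria for isolated calmness of primal-dual pairs are known for NLP [7] and for $C^2$-cone reducible conic problems [6]. They do not cover degenerate active indices.

The aim of this paper is to remove the assumptions on the lower level problem. One might expect that arbitrarily high derivatives would then be needed. We show that, whenever the primal-dual pair is stable, derivatives of order four suffice. Under the smoothness assumption of section 2 we obtain the following.

- Isolated calmness of the primal-dual pair at a local minimizer is equivalent to two explicit conditions (Theorem 4.4). They involve the Hessian of the Lagrangian, the gradient $\nabla_xf$ on the active set, and Taylor polynomials of order at most four at the support of the multiplier.
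- Under these conditions an auxiliary problem gives the expansion of the optimal value. When its solution is unique, that solution is the derivative of the minimizer (Theorem 5.1).
- The atoms of the multiplier split at speed $\sqrt\varepsilon$ in the flat directions and at speed $\varepsilon$ in the others. Under strictness and nondegeneracy conditions on the auxiliary problem, this answers a)–c) (Theorem 6.1).
- The projection onto the set of univariate polynomials of bounded degree lying below a $C^4$ function on an interval is always directionally differentiable (Theorem 5.2).

To the best of our knowledge these results are new. Several tools are borrowed. Quasi-homogeneous scaling is standard in singularity theory [1], and second-order epi-convergence is standard in variational analysis [15]. Our curvature term is Kawasaki's envelope term [11], evaluated on Taylor polynomials. The form of the criterion follows [6, 7], and the description of branches by weighted atoms comes from [12].

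Section 2 states the problem and the two conditions. Section 3 analyses the constraint to second order, and section 4 proves the criterion. Derivatives of solutions are treated in section 5 and branching in section 6. Section 7 contains examples and section 8 the conclusions.

## 2. Problem statement

The following assumption is in force throughout.

**Assumption 1.** *The function $c$ is $C^2$, the function $f$ is $C^4$, and $T\subset\mathbb R^p$ is compact. Each point of $T$ has a $C^4$ chart that sends it to the origin and in which $T$ coincides locally with a convex polyhedral cone.*

Polytopes satisfy the last requirement. So do sets defined by $C^4$ equations and inequalities with linearly independent active gradients.

Fix a closed ball $B$ containing $T$ in its interior. Let $Y=C^2(B)$, where $\|\varphi\|$ is the largest modulus of the derivatives of $\varphi$ of order at most two. For a measure $\nu$ on $T$ put

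$$\langle\varphi,\nu\rangle=\int\varphi\,d\nu,\qquad \|\nu\|_*=\sup_{\|\varphi\|\le1}\langle\varphi,\nu\rangle .$$

In this norm, splitting an atom into two halves at the points $\pm\sqrt\varepsilon$ is a change of order $\varepsilon$. We omit the argument $\varepsilon$ when it is zero. The letters $C,\kappa$ denote positive constants that may change from line to line.

For $u\in\mathbb R^n$ and $h\in Y$, let $SIP(u,h)$ be the problem of minimizing $c(x)-u^Tx$ subject to $f(x,\cdot)+h\le0$ on $T$. Put $\|(u,h)\|=|u|+\|h\|$. A *KKT pair* of this problem is a feasible point $x$ together with a finite nonnegative measure $\mu$ on $T$ such that

$$\nabla c(x)-u+\int\nabla_xf(x,t)\,d\mu=0,\qquad \langle f(x,\cdot)+h,\mu\rangle=0. \tag{1}$$

KKT pairs of $SIP(\varepsilon)$ are defined in the same way. We fix a KKT pair $(x^0,\mu^0)$ of the unperturbed problem with

$$\mu^0=\sum_{j\in J}m_j\delta_{\tau_j},\qquad m_j>0,\qquad T_0:=\{\tau_j:j\in J\},\qquad |J|<\infty .$$

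**Definition 1.** The pair $(x^0,\mu^0)$ is *isolated calm* if there are $C,\delta>0$ such that

$$|x-x^0|+\|\mu-\mu^0\|_*\le C\|(u,h)\| \tag{2}$$

for every KKT pair of $SIP(u,h)$ with $|x-x^0|,\ \|\mu-\mu^0\|_*,\ \|(u,h)\|\le\delta$.

The finiteness of $J$ is no restriction. The set of multipliers at $x^0$ is convex, so (2) forces it to be a singleton. By Carathéodory's theorem it always contains a measure of finite support.

Denote

$$g=-f(x^0,\cdot),\quad a=\nabla_xf(x^0,\cdot),\quad b=\partial_\varepsilon f(x^0,\cdot,0),\quad F(x,\varepsilon)=f(x,\cdot,\varepsilon)+g .$$

The map $F$ takes values in $Y$ and is of class $C^2$. We have $g\ge0$ on $T$, and the active set is $T_a=\{t\in T:g(t)=0\}$. For the Lagrangian $\mathcal L(x,\varepsilon)=c(x,\varepsilon)+\langle f(x,\cdot,\varepsilon),\mu^0\rangle$ put

$$H=\nabla^2_{xx}\mathcal L(x^0,0),\qquad w=\nabla^2_{x\varepsilon}\mathcal L(x^0,0).$$

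Near $\tau_j$ we write all functions in a fixed chart, in which $T$ is the cone $C_j$. Derivatives without an argument are taken at the origin. Define

$$K_j=\{t\in C_j:Dg\,t=0\},\qquad N_j=\{s\in K_j\cap(-K_j):D^2g[s,s]=0\}.$$

Since $g$ has a minimum at $\tau_j$, we have $Dg\ge0$ on $C_j$ and $D^2g[z,z]\ge0$ on $K_j$. Hence $N_j$ is a subspace, which we call the space of *flat directions*.

Each $z\in K_j$ is written uniquely as $z=s+v$ with $s\in N_j$ and $v\in K_j\cap N_j^\perp$. For $\lambda>0$ put $z_\lambda=\sqrt\lambda\,s+\lambda v$. For $\varphi\in Y$ define

$$G_j(z)=\tfrac12D^2g[v,v]+\tfrac12D^3g[s,s,v]+\tfrac1{24}D^4g[s,s,s,s], \tag{3}$$

$$L_j\varphi(z)=D\varphi\,v+\tfrac12D^2\varphi[s,s],\qquad \Pi\varphi=\big(\varphi(\tau_j),\ D\varphi(\tau_j)|_{N_j}\big)_{j\in J}. \tag{4}$$

Both $G_j$ and $L_j\varphi$ are even in $s$. They satisfy $G_j(z_\lambda)=\lambda^2G_j(z)$ and $L_j\varphi(z_\lambda)=\lambda L_j\varphi(z)$. The *curvature term* is

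$$\sigma_j(\varphi)=\sup_{z\in K_j}\big[L_j\varphi(z)-G_j(z)\big],\qquad 
\sigma(\varphi)=\begin{cases}\sum_{j}m_j\sigma_j(\varphi),&\Pi\varphi=0\text{ and }\varphi\le0\text{ on }T_a,\\ +\infty,&\text{otherwise.}\end{cases} \tag{5}$$

It is nonnegative, convex and positively homogeneous of degree two.

**Definition 2.** A function $\varphi\in Y$ is *strict* if $\Pi\varphi=0$, $\varphi<0$ on $T_a\setminus T_0$, and $L_j\varphi(z)<0$ whenever $z\in K_j\setminus\{0\}$ and $G_j(z)=0$.

We can now state the two conditions.

**Condition 1.** (a) The linear map $\xi\mapsto\Pi(a^T\xi)$, $\xi\in\mathbb R^n$, is onto. (b) The function $a^T\xi$ is strict for some $\xi$.

**Condition 2.** $\tfrac12d^THd+\sigma(a^Td)>0$ for all $d\ne0$.

If $g$ grows quadratically at every $\tau_j$, then $N_j=\{0\}$ and $G_j$ has no nonzero zeros. In that case Condition 1 is the strict Mangasarian–Fromovitz condition [13].

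We use the following standard facts [3, 8]. Suppose the Mangasarian–Fromovitz condition (MFCQ) holds, that is, $a^T\bar d<0$ on $T_a$ for some $\bar d$. Then slightly perturbed problems have feasible points that tend to $x^0$ with the perturbation. Their local minimizers near $x^0$ have multipliers, and all multipliers at points near $x^0$ have uniformly bounded mass.

## 3. Second-order properties of the constraint

For $t\in C_j$, let $z=s+v$ be the nearest point of $K_j$, let $r=t-z$, and put

$$\rho_j(t)=|s|^2+|v|+|r| .$$

Fix a continuous function $\rho$ on $T$ that equals $\rho_j$ near $\tau_j$ and is positive on $T\setminus T_0$. Let $U_j$ be the intersection of $T$ with a small closed chart ball around $\tau_j$. These sets are chosen disjoint.

Given $\varepsilon_k\downarrow0$ and $\varphi_k\to\varphi$ in $Y$, we write

$$\gamma_{jk}=-\frac{\varphi_k(\tau_j)}{\varepsilon_k},\qquad \ell_{jk}=\frac{D\varphi_k(\tau_j)|_{N_j}}{\sqrt{\varepsilon_k}},\qquad \Gamma_k(\varphi_k)=-\frac{\langle\varphi_k,\mu^0\rangle}{\varepsilon_k}=\sum_jm_j\gamma_{jk}.$$

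**Lemma 3.1.** *If the sets $U_j$ are small enough, then for $t=z+r\in U_j$ and $\varphi\in Y$,*

$$g(t)\ge g(z)+\kappa|r|,\qquad |\varphi(t)-\varphi(\tau_j)-D\varphi\,s|\le C\|\varphi\|\rho(t). \tag{6}$$

*We have $G_j\ge0$ on $K_j$, and as $z\to0$ in $K_j$,*

$$g(z)=G_j(z)+o(\rho(z)^2),\qquad \varphi(z)=\varphi(\tau_j)+D\varphi\,s+L_j\varphi(z)+o(\rho(z)). \tag{7}$$

*If $\varepsilon_k\downarrow0$ and $\varphi_k\to\varphi$ in $Y$, then*

$$\Psi_{jk}(z):=\varepsilon_k^{-2}(\varepsilon_k\varphi_k-g)(z_{\varepsilon_k})=-\gamma_{jk}+\ell_{jk}(s)+L_j\varphi(z)-G_j(z)+o(1). \tag{8}$$

*The remainder in (8) and its first two derivatives tend to zero uniformly on bounded sets.*

*Proof.* Hoffman's error bound [9] gives $|r|\le C\,Dg\,t=C\,Dg\,r$. Also $g(t)-g(z)=Dg\,r+O(|t||r|)$. This proves the first inequality in (6). The second follows from Taylor's formula and $|t|^2\le C\rho(t)$.

For every real $\lambda$ we have $\lambda s+v\in K_j$, and so $2\lambda D^2g[s,v]+D^2g[v,v]\ge0$. Hence $D^2g[s,v]=0$. Since $g(\lambda s)\ge0$ for small $\lambda$ of both signs, also $D^3g[s,s,s]=0$.

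Give $s$ weight one and $v$ weight two. The terms of weight at most four in the Taylor expansion of $g(s+v)$ are then exactly those in (3). The terms of weight at most two for $\varphi$ are those displayed in (7). This proves (7), and $G_j(z)=\lim_{\lambda\downarrow0}\lambda^{-2}g(z_\lambda)\ge0$.

For (8), the discarded monomials acquire coefficients $O(\sqrt{\varepsilon_k})$. Derivatives of order $i\le2$ of the Taylor remainders are $o(|t|^{4-i})$ for $g$ and, uniformly in $k$, $o(|t|^{2-i})$ for $\varphi_k$. Each differentiation in $z$ contributes a factor of at most $\sqrt{\varepsilon_k}$. ∎

By (6), for large $k$ and all $t=z+r\in U_j$,

$$(g-\varepsilon_k\varphi_k)(t)\ge(g-\varepsilon_k\varphi_k)(z)+\tfrac\kappa2|r|. \tag{72}$$

Let $\mathcal W$ be the set of the following functionals on $Y$:

$$\varphi\mapsto\frac{\varphi(t)}{\rho(t)}\quad(t\in T_a\setminus T_0),\qquad\varphi\mapsto L_j\varphi(z)\quad(z\in K_j,\ G_j(z)=0,\ \rho_j(z)=1).$$

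A function $\varphi\in\ker\Pi$ is strict if and only if $W(\varphi)<0$ for all $W\in\mathcal W$.

**Lemma 3.2.**

(a) *Let $t_k\in T\setminus T_0$ and $g(t_k)=o(\rho(t_k)^2)$. Then there is $W\in\mathcal W$ such that, along a subsequence, $\varphi(t_k)/\rho(t_k)\to W(\varphi)$ for all $\varphi\in\ker\Pi$.*

(b) *If $\psi$ is strict, then $\sigma(\psi)<\infty$ and*

$$\psi\le-\kappa\rho+C\sqrt g\quad\text{on }T. \tag{9}$$

(c) *Strict functions exist.*

(d) *If $\sigma(\varphi)<\infty$, then $W(\varphi)\le0$ for all $W\in\mathcal W$. Hence $\varphi+\theta\psi$ is strict for every strict $\psi$ and every $\theta>0$.*

*Proof.* (a) We may assume $t_k\to\bar t\in T_a$. The case $\bar t\notin T_0$ is clear. Let $\bar t=\tau_j$ and write $t_k=z^k+r^k$. By (6), both $|r^k|$ and $g(z^k)$ are $o(\rho(t_k)^2)$. Rescale $z^k$ by $z\mapsto z_\lambda$ to the compact set $\{\rho_j=1\}$, and let $\hat z$ be a limit point. By (7), $G_j(\hat z)=0$ and $\varphi(t_k)/\rho(t_k)\to L_j\varphi(\hat z)$.

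(b) If (9) fails, there are points $t_k\notin T_0$ with $\psi(t_k)+\rho(t_k)/k>k\sqrt{g(t_k)}$. By (6), $|\psi|\le C\rho$. Thus (a) applies and gives $W(\psi)\ge0$ for some $W\in\mathcal W$, a contradiction. Rescaling (9) gives $L_j\psi\le C\sqrt{G_j}$, so $\sigma_j(\psi)\le C^2/4$.

(c) Choose a linear function $\lambda_j$ that is nonnegative on $C_j$ and positive on $C_j\setminus(-C_j)$. Near $\tau_j$ put $\psi=-\lambda_j(t)-|t|^2$, and glue these functions to the constant $-1$ by a partition of unity. Then $\Pi\psi=0$, $\psi<0$ on $T\setminus T_0$, and $L_j\psi(z)=-\lambda_j(v)-|s|^2$.

If the last expression vanishes, then $s=0$ and $\pm v\in K_j$. If also $G_j(z)=0$, then $v\in N_j$, and so $v=0$.

(d) If $G_j(z)=0$, then $\lambda L_j\varphi(z)\le\sigma_j(\varphi)$ for all $\lambda>0$. The inequality $\varphi\le0$ on $T_a$ is part of (5). ∎

**Remark 1.** Let $T$ be a polytope, and let the components of $a$ span a space containing all polynomials of degree at most $2|J|$. Then Condition 1 holds for every $g$. Part (a) is Hermite interpolation. For part (b), take $-\prod_j\big(\lambda_j(t-\tau_j)+|t-\tau_j|^2\big)$.

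**Lemma 3.3.** *Let $\varepsilon_k\downarrow0$, $\varphi_k\to\varphi$ in $Y$, and $\varepsilon_k\varphi_k\le g$ on $T$. Then $\liminf\Gamma_k(\varphi_k)\ge\sigma(\varphi)$. If $\Gamma_k(\varphi_k)$ is bounded, then the $\ell_{jk}$ are bounded and $\liminf_k\gamma_{jk}\ge\sigma_j(\varphi)$ for each $j$.*

*Proof.* Clearly $\varphi\le0$ on $T_a$ and $\gamma_{jk}\ge0$. It suffices to treat bounded $\Gamma_k(\varphi_k)$. Then the $\gamma_{jk}$ are bounded, so $\varphi(\tau_j)=0$. Apply (8) at the two points $\pm s+v$, where $\Psi_{jk}\le0$ for large $k$. This gives

$$|\ell_{jk}(s)|\le\gamma_{jk}+G_j(z)-L_j\varphi(z)+o(1).$$

Hence the $\ell_{jk}$ are bounded, and $\Pi\varphi=0$. Moreover, $\liminf_k\gamma_{jk}\ge L_j\varphi(z)-G_j(z)$ for every $z\in K_j$. ∎

**Lemma 3.4.** *Let $\varepsilon_k\downarrow0$ and $\varphi_k\to\varphi$, where $\varphi$ is strict and the $\gamma_{jk}$, $\ell_{jk}$ are bounded.*

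(a) *If $t_k\in T$ and $\varepsilon_k\varphi_k(t_k)\ge g(t_k)$, then $\rho(t_k)=O(\varepsilon_k)$.*

(b) *If $\ell_{jk}=0$ and $\gamma_{jk}=\gamma_j>\sigma_j(\varphi)$ for all $j,k$, then $\varepsilon_k\varphi_k<g$ on $T$ for large $k$.*

*Proof.* (a) Put $\rho^k=\rho(t_k)$, and suppose that $\rho^k/\varepsilon_k\to\infty$ along a subsequence. Applying (6) to $\varphi_k-\varphi$ gives

$$|\varphi_k(t_k)-\varphi(t_k)|\le C\big(\varepsilon_k+\sqrt{\varepsilon_k\rho^k}+\|\varphi_k-\varphi\|\rho^k\big)=o(\rho^k).$$

Therefore $g(t_k)\le C\varepsilon_k\rho^k=o((\rho^k)^2)$. Now (9) yields $0\le\varphi_k(t_k)\le-\kappa\rho^k+o(\rho^k)$, which is impossible.

(b) Otherwise, by (a) and (72), for some $j$ and infinitely many $k$ we have $\Psi_{jk}(z^k)\ge0$ with bounded $z^k\in K_j$. By (8), a limit point $z$ satisfies $L_j\varphi(z)-G_j(z)\ge\gamma_j$. This contradicts $\gamma_j>\sigma_j(\varphi)$. ∎

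**Lemma 3.5.** *Let $\varepsilon_k\downarrow0$ and $\sigma(\varphi)<\infty$.*

(a) *There are $\varphi_k\to\varphi$ with $\varepsilon_k\varphi_k\le g$ on $T$ for large $k$ and $\Gamma_k(\varphi_k)\to\sigma(\varphi)$.*

(b) *If Condition 1 holds and $\varphi=a^Td+b$, one can take $\varphi_k=F(x_k,\varepsilon_k)/\varepsilon_k$ with $x_k=x^0+\varepsilon_kd+o(\varepsilon_k)$.*

*Proof.* Take a strict $\psi$ and $\theta>0$. Put $\varphi^\theta=\varphi+\theta\psi$ and $\gamma_j=\sigma_j(\varphi^\theta)+\theta$. The function $\varphi^\theta$ is strict. By convexity and homogeneity,

$$\sigma(\varphi^\theta)\le(1+\theta)\big(\sigma(\varphi)+\theta\sigma(\psi)\big).$$

For (a), let $\chi_j$ be cutoff functions with disjoint supports, equal to one near $\tau_j$. Apply Lemma 3.4(b) to $\varphi^\theta-\varepsilon_k\sum_j\gamma_j\chi_j$.

For (b), take $\psi=a^T\xi$ and $x_k'=x^0+\varepsilon_k(d+\theta\xi)$. Then $\Pi F(x_k',\varepsilon_k)=O(\varepsilon_k^2)$. By Condition 1(a) and the implicit function theorem, there is $x_k=x_k'+O(\varepsilon_k^2)$ with $\Pi F(x_k,\varepsilon_k)=(-\varepsilon_k^2\gamma_j,0)_{j\in J}$. Apply Lemma 3.4(b) to $F(x_k,\varepsilon_k)/\varepsilon_k$.

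In both cases $\Gamma_k=\sum_jm_j\gamma_j$. Letting $\theta\downarrow0$ slowly with $k$, we obtain $\limsup\Gamma_k\le\sigma(\varphi)$. Lemma 3.3 gives the opposite inequality. ∎

Lemmas 3.3 and 3.5(a) say that the cone of functions in $Y$ that are nonpositive on $T$ is twice epi-differentiable at $-g$ for $\mu^0$, with second subderivative $2\sigma$. This needs no hypothesis beyond Assumption 1.

## 4. A criterion for isolated calmness

**Lemma 4.1.** *Let Condition 1 hold. Then MFCQ holds. Moreover, every KKT pair of $SIP(u,h)$ for which $e:=|x-x^0|+\|(u,h)\|$ is small enough satisfies*

$$\|\mu-\mu^0\|_*+\langle\rho,\mu\rangle\le Ce .$$

*Proof.* Let $\psi=a^T\xi$ be strict, and choose $d$ with $a(\tau_j)^Td=-1$ for all $j$. By (9), $a^T(\xi+\theta d)<0$ on $T_a$ for small $\theta>0$. This is MFCQ.

Put $\zeta=\|\mu-\mu^0\|_*$ and $R=|\int a\,d(\mu-\mu^0)|$. Integrating (9) and using $\langle\psi,\mu^0\rangle=0$, we get

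$$\langle\rho,\mu\rangle\le C\big(R+\langle\sqrt g,\mu\rangle\big). \tag{10}$$

For $\|\varphi\|\le1$, Condition 1(a) gives $d$ with $|d|\le C$ and $\Pi(\varphi-a^Td)=0$. Then $|\varphi-a^Td|\le C\rho$ by (6). Hence

$$\zeta\le C\big(R+\langle\rho,\mu\rangle\big). \tag{11}$$

Since $\mu(T)\le\mu^0(T)+\zeta$, the first equation in (1) gives $R\le Ce(1+\zeta)$.

The function $\phi=f(x,\cdot)+h+g$ satisfies $\|\phi\|\le Ce$, $\langle\phi,\mu\rangle=\langle g,\mu\rangle$ and $\langle\phi,\mu^0\rangle\le0$. Therefore $\langle g,\mu\rangle\le Ce\zeta$. By the Cauchy–Schwarz inequality, $\langle\sqrt g,\mu\rangle\le C\sqrt{e\zeta(1+\zeta)}$.

Substituting these bounds in (10) and (11) gives

$$\zeta\le C\big(e+\sqrt{e\zeta}+\sqrt e\,\zeta\big).$$

Thus $\zeta\le Ce$ for small $e$, and (10) completes the proof. ∎

**Lemma 4.2.** *Let Condition 1 hold. Let $(x_k,\mu_k)$ be KKT pairs of $SIP(u_k,h_k)$, and suppose that $\varepsilon_k\downarrow0$ and $\varepsilon_k^{-1}(x_k-x^0,u_k,h_k)\to(d,u,h)$. Put*

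$$\varphi=a^Td+h,\qquad \varphi_k=\varepsilon_k^{-1}\big(f(x_k,\cdot)+h_k+g\big),\qquad \nu_k=\varepsilon_k^{-1}(\mu_k-\mu^0).$$

*Then $\sigma(\varphi)<\infty$, $\gamma_{jk}\to\sigma_j(\varphi)$, $\int a\,d\nu_k\to u-Hd$, and*

$$\sigma(a^Td'+h)\ge\sigma(\varphi)+(u-Hd)^T(d'-d)\qquad\forall d'\in\mathbb R^n. \tag{12}$$

*Proof.* We have $\varphi_k\to\varphi$, and $\|\nu_k\|_*$ is bounded by Lemma 4.1. By (1),

$$\varepsilon_k^{-1}\nabla_x\mathcal L(x_k,0)+\int\nabla_xf(x_k,t)\,d\nu_k=\varepsilon_k^{-1}u_k .$$

This gives the limit of $\int a\,d\nu_k$.

If $\varepsilon_k\varphi_k'\le g$ on $T$, complementarity yields $\langle\varphi_k'-\varphi_k,\mu_k\rangle\le0$. Equivalently,

$$\Gamma_k(\varphi_k)+\langle\varphi_k'-\varphi_k,\nu_k\rangle\le\Gamma_k(\varphi_k'). \tag{13}$$

Taking $\varphi_k'=0$ shows that $\Gamma_k(\varphi_k)$ is bounded. By Lemma 3.3, $\sigma(\varphi)<\infty$.

If $\sigma(a^Td'+h)<\infty$, take $\varphi_k'\to a^Td'+h$ from Lemma 3.5(a). Passing to the limit in (13) gives (12). For $d'=d$ it gives $\limsup\Gamma_k(\varphi_k)\le\sigma(\varphi)$. Together with Lemma 3.3, this implies $\gamma_{jk}\to\sigma_j(\varphi)$. ∎

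**Lemma 4.3.** *If Condition 1 fails, there is a nonzero functional on $Y$ of the form*

$$\Lambda(\varphi)=\sum_{j\in J}\big(\beta_j\varphi(\tau_j)+D\varphi(\tau_j)\bar s_j\big)+\sum_l\alpha_l\varphi(t_l)+\sum_i\omega_iL_{j_i}\varphi(z^i) \tag{14}$$

*such that $\Lambda(a^T\xi)=0$ for all $\xi$. Here the last two sums are finite and possibly empty, $\bar s_j\in N_j$, $t_l\in T_a\setminus T_0$, $\alpha_l,\omega_i>0$, and each $z^i\in K_{j_i}$ is a nonzero zero of $G_{j_i}$.*

*Proof.* If part (a) of Condition 1 fails, the first sum alone provides $\Lambda$.

Suppose that part (b) fails, and put $E=\{\xi:\Pi(a^T\xi)=0\}$. By Lemma 3.2(a), the functionals $\xi\mapsto W(a^T\xi)$, $W\in\mathcal W$, form a compact subset of $E^*$. No $\xi\in E$ makes all of them negative, so a finite convex combination of them vanishes on $E$.

As a function of $\xi\in\mathbb R^n$, this combination is then a linear function of $\Pi(a^T\xi)$. Subtracting that linear function of $\Pi\varphi$ gives (14). The result is nonzero, because it is negative on the strict functions of Lemma 3.2(c). ∎

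We also need an expansion of the objective. Let $x_k=x^0+\varepsilon_kd+o(\varepsilon_k)$ and $\varphi_k=F(x_k,\varepsilon_k)/\varepsilon_k$. Then $\varphi_k\to a^Td+b$. Since $c=\mathcal L-\langle F,\mu^0\rangle$ and $\nabla_x\mathcal L(x^0,0)=0$,

$$c(x_k,\varepsilon_k)=\mathcal L(x^0,\varepsilon_k)+\varepsilon_k^2\big(\tfrac12d^THd+w^Td+\Gamma_k(\varphi_k)+o(1)\big). \tag{15}$$

Formula (15) and Lemma 3.5(b) apply in particular to the family that does not depend on $\varepsilon$, for which $b=0$ and $w=0$.

**Theorem 4.4.** *Let Assumption 1 hold and let $x^0$ be a local minimizer of $SIP(0)$. The following are equivalent:*

(i) *the pair $(x^0,\mu^0)$ is isolated calm;*

(ii) *Conditions 1 and 2 hold;*

(iii) *Condition 1 holds, and $c(x)\ge c(x^0)+\kappa|x-x^0|^2$ for some $\kappa>0$ and all feasible $x$ near $x^0$.*

*In this case (2) holds without the restriction on $\|\mu-\mu^0\|_*$. Moreover, for all small $(u,h)$ the problem $SIP(u,h)$ has a local minimizer and a multiplier that satisfy (2).*

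*Proof.* **(ii) ⇔ (iii).** Suppose quadratic growth fails along feasible points $x_k\to x^0$. Take $\varepsilon_k=|x_k-x^0|$. Then (15) and Lemma 3.3 give a unit vector $d$ that violates Condition 2.

Conversely, suppose that Condition 1 holds and $d\ne0$ violates Condition 2. Lemma 3.5(b) and (15) give feasible points with

$$x_k=x^0+\varepsilon_kd+o(\varepsilon_k),\qquad c(x_k)\le c(x^0)+o(\varepsilon_k^2). \tag{16}$$

So quadratic growth fails.

**(ii) ⇒ (i).** By Lemma 4.1 it suffices to estimate $|x-x^0|$. If the estimate fails, there are KKT pairs with $\varepsilon_k=|x_k-x^0|\to0$ and $\|(u_k,h_k)\|=o(\varepsilon_k)$. Along a subsequence, Lemma 4.2 applies with $|d|=1$, $u=0$ and $h=0$. Taking $d'=\lambda d$ in (12) gives

$$(\lambda^2-1)\,\sigma(a^Td)\ge-(\lambda-1)\,d^THd\qquad\forall\lambda>0 .$$

Letting $\lambda\to1$ from both sides yields $2\sigma(a^Td)+d^THd=0$. This contradicts Condition 2. No restriction on $\mu$ was used.

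By (iii), $x^0$ is the unique minimizer in a small closed ball. By MFCQ and compactness, minimizers of $SIP(u,h)$ in this ball exist and tend to $x^0$ as $(u,h)\to0$. They have multipliers, which proves the last assertion of the theorem.

**(i) ⇒ Condition 1.** Suppose that Condition 1 fails, and take $\Lambda$ from Lemma 4.3, with $z^i=s^i+v^i$. Choose $R$ so large that

$$m_j':=m_j-R^{-1}\sum_{i:\,j_i=j}\omega_i>0\qquad\text{for all }j .$$

Let $\delta_j[t]$ denote the unit mass at the point with coordinates $t$ in the $j$th chart. For small $\eta>0$ define the nonnegative measure

$$\mu_\eta=\sum_j(m_j'+\eta\beta_j)\,\delta_j\Big[\frac{\eta\bar s_j}{m_j'}\Big]+\eta\sum_l\alpha_l\delta_{t_l}+\sum_i\frac{\omega_i}{2R}\sum_\pm\delta_{j_i}\big[\pm\sqrt{R\eta}\,s^i+R\eta\,v^i\big].$$

Then $\|\mu_\eta-\mu^0\|_*\to0$. By (7), for each $\varphi\in Y$,

$$\langle\varphi,\mu_\eta-\mu^0\rangle=\eta\Lambda(\varphi)+o(\eta),\qquad\text{and}\qquad\langle g,\mu_\eta\rangle=o(\eta^2).$$

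In particular, $\|\mu_\eta-\mu^0\|_*\ge\kappa\eta$ and $\int a\,d(\mu_\eta-\mu^0)=o(\eta)$.

We now use the Brøndsted–Rockafellar theorem [4] in the following form. Let $\mathcal N$ be a closed convex subset of a Banach space, let $y\in\mathcal N$ and $\theta>0$, and suppose that $\langle y'-y,\mu\rangle\le\theta^2$ for all $y'\in\mathcal N$. Then there are $\tilde y\in\mathcal N$ and a normal $\tilde\mu$ to $\mathcal N$ at $\tilde y$ with $\|\tilde y-y\|\le\theta$ and $\|\tilde\mu-\mu\|_*\le\theta$.

Apply it with

$$\mathcal N=\{\varphi\in Y:\varphi\le0\text{ on }T\},\qquad y=-g,\qquad\mu=\mu_\eta,\qquad\theta^2=\langle g,\mu_\eta\rangle+\eta^3 .$$

The functional $\tilde\mu$ is nonpositive on $\mathcal N$, so $|\langle\varphi,\tilde\mu\rangle|\le\langle1,\tilde\mu\rangle\max_T|\varphi|$. By the Riesz theorem it is a nonnegative measure on $T$. Also $\langle\tilde y,\tilde\mu\rangle=0$.

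Thus $(x^0,\tilde\mu)$ is a KKT pair for $h=\tilde y+g$ and $u=\int a\,d(\tilde\mu-\mu^0)$. Here $\|(u,h)\|=o(\eta)$, while $\|\tilde\mu-\mu^0\|_*$ tends to zero and is at least $\kappa\eta/2$. This contradicts (2).

**(i) ⇒ Condition 2.** We already know that Condition 1 holds. If Condition 2 fails, take points $x_k$ as in (16). Fix a closed ball around $x^0$ in which $x^0$ is optimal. Let $x_k'$ minimize $c(x)+|x-x_k|^2$ over the feasible points of this ball. Then

$$|x_k'-x_k|^2\le c(x_k)-c(x^0)=o(\varepsilon_k^2).$$

By MFCQ, $x_k'$ is part of a KKT pair of $SIP(u_k,0)$ with $u_k=2(x_k-x_k')=o(\varepsilon_k)$. Its multiplier tends to $\mu^0$ by Lemma 4.1. Since $|x_k'-x^0|/\varepsilon_k\to|d|>0$, this contradicts (2). ∎

## 5. Derivatives of solutions

Consider the auxiliary problem

$$(AP):\qquad\min_{d\in\mathbb R^n}\ \Phi(d):=\tfrac12d^THd+w^Td+\sigma(a^Td+b).$$

Under Condition 1, the KKT pairs of $SIP(\varepsilon)$ near $x^0$ are covered by section 4. Indeed, such a pair $(x,\mu)$ is a KKT pair of $SIP(u,h)$ with

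$$\begin{aligned}h&=f(x,\cdot,\varepsilon)-f(x,\cdot,0),\\ u&=\nabla c(x,0)-\nabla c(x,\varepsilon)+\int\big(\nabla_xf(x,t,0)-\nabla_xf(x,t,\varepsilon)\big)\,d\mu .\end{aligned} \tag{17}$$

By MFCQ, $\|(u,h)\|=O(\varepsilon)$. If $x\to x^0$ as $\varepsilon\downarrow0$, then $\mu\to\mu^0$ by Lemma 4.1, and $(u,h)/\varepsilon\to(-w,b)$.

**Theorem 5.1.** *Let Assumption 1 and Conditions 1 and 2 hold. For small $\varepsilon>0$, let $x(\varepsilon)$ be any minimizer of $SIP(\varepsilon)$ in a fixed, sufficiently small closed ball around $x^0$, and let $\mu(\varepsilon)$ be any multiplier at $x(\varepsilon)$. Then*

$$|x(\varepsilon)-x^0|+\|\mu(\varepsilon)-\mu^0\|_*=O(\varepsilon),$$

*every limit point of $(x(\varepsilon)-x^0)/\varepsilon$ solves $(AP)$, and*

$$c(x(\varepsilon),\varepsilon)=\mathcal L(x^0,\varepsilon)+\varepsilon^2\min\Phi+o(\varepsilon^2). \tag{18}$$

*If $(AP)$ has a unique solution $d$, then $\dot x(0+)=d$. Uniqueness holds, in particular, when $H$ is positive definite on $E=\{\xi:\Pi(a^T\xi)=0\}$.*

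*Proof.* The proof of (ii) ⇒ (iii) above did not use the optimality of $x^0$. So $x^0$ is a strict local minimizer, and $x(\varepsilon)\to x^0$. The first estimate follows from (17) and Theorem 4.4.

Let $(x(\varepsilon_k)-x^0)/\varepsilon_k\to d$. By Lemma 4.2, $\Phi(d)<\infty$. By (15) and that lemma,

$$c(x(\varepsilon_k),\varepsilon_k)=\mathcal L(x^0,\varepsilon_k)+\varepsilon_k^2\big(\Phi(d)+o(1)\big).$$

If $\Phi(d')<\infty$, Lemma 3.5(b) and (15) give feasible points for which the same expansion holds with $\Phi(d')$. Hence $\Phi(d)\le\Phi(d')$. This proves the assertion about limit points and (18).

Finally, the domain of $\Phi$ is convex and lies in a translate of $E$. If $H$ is positive definite on $E$, then $\Phi$ is strictly convex on its domain. ∎

Projections onto closed convex sets need not be directionally differentiable, even in the plane [16]. For polynomial constraints on an interval, the preceding results give differentiability with no constraint qualification.

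**Theorem 5.2.** *Let $T$ be a nondegenerate compact interval, let $\vartheta\in C^4(\mathbb R)$, and let*

$$X=\{x\in\mathbb R^n:\ x_1+x_2t+\dots+x_nt^{n-1}\le\vartheta(t)\ \ \forall t\in T\}.$$

*Then the Euclidean projection onto $X$ has a one-sided derivative at every point in every direction.*

*Proof.* Let $x(\varepsilon)$ be the projection of $q+\varepsilon u$. It solves $SIP(\varepsilon)$ with $c=\frac12|x-q-\varepsilon u|^2$. MFCQ holds, so there is a multiplier $\mu^0$ of finite support. Here $H=I$, and Condition 2 holds. If Condition 1 holds too, Theorem 5.1 applies.

Suppose that Condition 1 fails. We show that the derivative is zero. The projection is nonexpansive, so it suffices to consider a limit point $d$ of $(x(\varepsilon)-x^0)/\varepsilon$. From $c(x(\varepsilon),\varepsilon)\le c(x^0,\varepsilon)$, (15) and Lemma 3.3, the polynomial $\varphi=a^Td$ satisfies $\sigma(\varphi)<\infty$.

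Take $\Lambda$ from Lemma 4.3. We have $\Pi\varphi=0$ and $\Lambda(\varphi)=0$. By Lemma 3.2(d), each term in the last two sums of (14) is nonpositive on $\varphi$, and so each vanishes.

A term $L_j\varphi(z^i)$ is a nonzero multiple of $\varphi''(\tau_j)$ if $N_j=\mathbb R$, and of $\varphi'(\tau_j)$ if $N_j=\{0\}$. Thus the components of $\Pi$ and these terms form a Hermite interpolation scheme, and $\varphi$ has zero data in it.

The functional $\Lambda$ is a nontrivial combination of the functionals of this scheme, and it vanishes on all polynomials of degree less than $n$. Hence the scheme has more than $n$ conditions. Therefore $\varphi=0$ and $d=0$. ∎

## 6. Determination of the branches and of the numbers $p_j$

Let Condition 1 hold, and let $(x(\varepsilon),\mu(\varepsilon))$ be KKT pairs of $SIP(\varepsilon)$ with $x(\varepsilon)=x^0+\varepsilon d+o(\varepsilon)$. Put $\varphi=a^Td+b$ and

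$$\Psi_j=L_j\varphi-G_j,\qquad M_j=\operatorname*{argmax}_{z\in K_j}\Psi_j(z).$$

Each $M_j$ is symmetric under $s\mapsto-s$. By (72), for small $\varepsilon$ all active indices in $U_j$ lie in $K_j$. Let $y_j^\varepsilon$ be the image of $\mu(\varepsilon)|_{U_j}$ under the rescaling $z\mapsto z_{1/\varepsilon}$.

Call $z^*\in M_j$ *nondegenerate* if $D^2\Psi_j(z^*)$ is negative definite on the linear space parallel to the face

$$K^*=\{z\in K_j:D\Psi_j(z^*)(z-z^*)=0\}.$$

Consider the following linear system for nonnegative measures $y_j$ on $M_j$:

$$y_j(M_j)=m_j,\qquad\int s\,dy_j=0,\qquad j\in J, \tag{19}$$

$$(Hd+w)^T\xi+\sum_j\int L_j(a^T\xi)\,dy_j=0\qquad\forall\xi\in E. \tag{20}$$

Suppose that $T$ is a polytope and all $N_j=\{0\}$. Then maximizing $\Psi_j$ is the quadratic problem in Property 3 of [12], and (19), (20) correspond to the constraints of the weighted problem studied there.

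**Theorem 6.1.** *In the setting above the following statements hold.*

(a) *The mass of $\mu(\varepsilon)$ outside $\bigcup_jU_j$ is $O(\varepsilon)$. Every sequence $\varepsilon_k\downarrow0$ has a subsequence along which the $y_j^{\varepsilon_k}$ converge weakly to measures on $M_j$ that satisfy (19).*

(b) *Suppose that $\varphi$ is strict. Then for small $\varepsilon$ every active index of $x(\varepsilon)$ has the form $z_\varepsilon$ in the chart of some $\tau_j$, with $\operatorname{dist}(z,M_j)\to0$ uniformly. The limit measures also satisfy (20).*

(c) *Suppose in addition that each $M_j=\{z^{ij}=s^{ij}+v^{ij}:i=1,\dots,p_j\}$ is finite and consists of nondegenerate points. Suppose also that (19), (20) has a unique nonnegative solution $(y_{ij})$, and that all $y_{ij}>0$. Then for small $\varepsilon$ the index $\tau_j$ generates exactly $p_j$ active indices,*

$$\tau_{ij}(\varepsilon)=\sqrt\varepsilon\,s^{ij}(\varepsilon)+\varepsilon\,v^{ij}(\varepsilon),\qquad s^{ij}(\varepsilon)\to s^{ij},\quad v^{ij}(\varepsilon)\to v^{ij},$$

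*and their multipliers tend to $y_{ij}$. Moreover, for $\chi\in Y$ and any $\xi$ with $\Pi(\chi-a^T\xi)=0$,*

$$\lim_{\varepsilon\downarrow0}\frac{\langle\chi,\mu(\varepsilon)-\mu^0\rangle}{\varepsilon}=-(Hd+w)^T\xi+\sum_{i,j}y_{ij}\,L_j(\chi-a^T\xi)(z^{ij}). \tag{21}$$

*Proof.* Fix $\varepsilon_k\downarrow0$ and put $\varphi_k=F(x(\varepsilon_k),\varepsilon_k)/\varepsilon_k$. By (17) and Lemmas 3.3 and 4.2, $\gamma_{jk}\to\sigma_j(\varphi)$ and the $\ell_{jk}$ are bounded. Passing to a subsequence, let $\ell_{jk}\to\ell_j$. By (8),

$$\Psi_{jk}\to\Psi_j+\ell_j-\sigma_j(\varphi)\quad\text{in }C^2\text{ on bounded sets}. \tag{22}$$

On bounded subsets of $K_j$, for large $k$, we have $\Psi_{jk}\le0$. Equality holds exactly at the rescaled active indices.

(a) By Lemma 4.1, $\langle\rho,\mu(\varepsilon)\rangle=O(\varepsilon)$. This gives the first claim and a uniform bound on $\int(|s|^2+|v|)\,dy_j^\varepsilon$. So the rescaled measures are tight, and $s$ is uniformly integrable with respect to them.

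Test $\|\mu(\varepsilon)-\mu^0\|_*=O(\varepsilon)$ with functions that vanish on the other sets $U_i$ and are, on $U_j$, either equal to one or linear in $s$. We find that the mass of $y_j^\varepsilon$ tends to $m_j$ and that $\int s\,dy_j^\varepsilon=O(\sqrt\varepsilon)$. Hence a limit $y_j$ has mass $m_j$ and $\int s\,dy_j=0$.

By (22), $\Psi_j+\ell_j=\sigma_j(\varphi)$ on the support of $y_j$. Integration gives $\int\Psi_j\,dy_j=m_j\sigma_j(\varphi)$. Since $\Psi_j\le\sigma_j(\varphi)$, the support lies in $M_j$.

At a point of this support, both $\Psi_j$ and $\Psi_j+\ell_j$ attain their maxima over $K_j$. Both therefore have zero derivative along $N_j$, and so $\ell_j=0$.

(b) By Lemma 3.4(a), all active indices satisfy $\rho=O(\varepsilon)$. Thus they lie in $\bigcup_jU_j$, and their rescalings are bounded. By (22) with $\ell_j=0$, all limit points of the rescalings lie in $M_j$.

For $\chi\in\ker\Pi$, formula (7) now gives

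$$\varepsilon_k^{-1}\langle\chi,\mu(\varepsilon_k)-\mu^0\rangle\to\sum_j\int L_j\chi\,dy_j. \tag{23}$$

Take $\chi=a^T\xi$ with $\xi\in E$. By Lemma 4.2 the same limit equals $-(Hd+w)^T\xi$. This proves (20).

(c) By uniqueness, the whole family $y_j^\varepsilon$ converges to $\sum_iy_{ij}\delta_{z^{ij}}$. Since $y_{ij}>0$, there is at least one rescaled active index near each $z^*=z^{ij}$. By (b) there are none away from these points.

It remains to show that there is at most one near $z^*$. For $z\in K_j$, let $\pi z$ be the nearest point of $K^*$. Hoffman's bound gives $D\Psi_j(z^*)(z-\pi z)\le-\kappa|z-\pi z|$. By (22), for large $k$ every maximizer of $\Psi_{jk}$ in a small neighbourhood of $z^*$ therefore lies in $K^*$. On $K^*$ near $z^*$, the function $\Psi_{jk}$ is strictly concave, by nondegeneracy and (22). So the maximizer is unique.

Finally, (21) follows by applying (23) to $\chi-a^T\xi$ and Lemma 4.2 to $a^T\xi$. ∎

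If $\chi$ equals one on $U_j$ and zero on the other sets $U_i$, formula (21) gives the derivative of the total multiplier of the branches of $\tau_j$.

## 7. Examples

**Example 1 (the fourth derivatives matter).** Let $T=[-1,1]^2$, $\alpha\ge0$, and

$$c=-x_1+\tfrac12|x|^2-\varepsilon x_3,\qquad f=x_1+x_2t_1+x_3t_2-(t_2-t_1^2)^2-\alpha t_1^4-\omega(t_1).$$

Here $\omega\ge0$ is any $C^\infty$ function that vanishes to infinite order at zero. We have $x^0=0$, $\mu^0=\delta_0$ and $H=I$. The flat direction is the $t_1$-axis, and

$$G(s,v)=(v-s^2)^2+\alpha s^4 .$$

Condition 1 holds with $\xi=(0,0,-1)^T$, and Condition 2 holds because $H=I$.

For $\alpha>0$, the term $\sigma(a^Td)$ is finite exactly when $d_1=d_2=0$. In that case

$$\sigma(a^Td)=\frac{d_3^2}{4}+\frac{\max(d_3,0)^2}{4\alpha}.$$

Theorem 5.1 gives

$$\dot x_3(0+)=\frac{2\alpha}{3\alpha+1}.$$

The assumptions of Theorem 6.1(c) hold. The single active index splits into two, with limit multipliers $1/2$ and coordinates

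$$t_1\sim\pm\sqrt{\frac{\varepsilon}{3\alpha+1}},\qquad t_2\sim\frac{1+\alpha}{3\alpha+1}\,\varepsilon .$$

For $\alpha=0$, finiteness of $\sigma$ also requires $d_3\le0$, and $\dot x(0+)=0$. In this case $T_a=\{(t_1,t_1^2)\in T:\omega(t_1)=0\}$, which may be a Cantor set.

At $x=0$, $t=0$, all these problems have the same derivatives up to order three. A model built from second derivatives alone would predict $\dot x_3(0+)=2/3$ for every $\alpha$.

**Example 2 ($C^4$ cannot be replaced by $C^{3,1}$).** Let $\beta(r)=r^2(2+\sin\ln r)$ for $r>0$, and $\beta(0)=0$. Then

$$\beta'(r)=r\,\theta(r),\qquad\theta(r)=4+2\sin\ln r+\cos\ln r,\qquad\beta''\ge4-\sqrt{10}>0 .$$

In Theorem 5.2 take $n=3$, $T=[-1,1]$ and $\vartheta(t)=\beta(t^2)$. This function has a Lipschitz third derivative on $T$.

By symmetry, the projection of $(1,0,\varepsilon)$ has $x_2=0$. The constraint then reads $x_1+x_3r\le\beta(r)$ for $r\in[0,1]$. For small $r\ge0$, the point with

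$$x_1=\beta(r)-r\beta'(r),\qquad x_3=\beta'(r)$$

is the projection corresponding to $\varepsilon=x_3+(1-x_1)r$. Hence

$$\frac{x_3}{\varepsilon}=\frac{\theta(r)}{1+\theta(r)}+O(r^2),$$

which has no limit as $r\downarrow0$. So the conclusions of Theorems 5.1 and 5.2 on the derivative fail.

**Example 3 (Condition 1(b) cannot be omitted).** Let $T=[0,1]$, and put $r(t)=e^{1-1/t}$ for $t>0$ and $r(t)=0$ otherwise. Project $(1,\varepsilon)$ onto the set of points $(x_1,x_3)$ satisfying

$$x_1+x_3r(t)\le\beta(r(t))\qquad\forall t\in T .$$

The data are $C^\infty$, the only active index is $t=0$, and the multiplier is unique. MFCQ, Condition 1(a) and Condition 2 hold. The solutions are those of Example 2, so the derivative does not exist.

If $\beta(r)$ is replaced by $Kr^2$ with $K>0$, the derivative of $x_3$ exists and equals $2K/(1+2K)$. All these problems have the same Taylor series at $t=0$. Without Condition 1(b), therefore, even the full Taylor series does not determine the derivative.

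## 8. Conclusions

For SIP problems satisfying Assumption 1, with no growth condition on the lower level problem and no restriction on the size of the active set, we have obtained the following results.

- At a local minimizer, isolated calmness of the primal-dual pair under $C^2$ perturbations is equivalent to Conditions 1 and 2.
- Under these conditions, problem $(AP)$ gives the expansion of the optimal value. When its solution is unique, it also gives the derivative of the minimizer. Derivatives of $f$ of order greater than four do not enter the curvature terms $\sigma_j$, while those of order four do.
- The atoms of the multiplier split at speeds $\sqrt\varepsilon$ and $\varepsilon$. Under the additional assumptions of Theorem 6.1(c), the numbers of branches, their velocities and weights, and the derivative of the multiplier are determined.
- The projection onto the polynomials of bounded degree below a $C^4$ function on an interval is directionally differentiable everywhere.

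The criterion concerns the primal-dual pair, and it forces the multiplier to be unique. Apart from Theorem 5.2, we do not treat the behaviour of the minimizer when Condition 1 fails. Example 3 shows that Taylor coefficients alone cannot describe it in general.
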